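\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,bm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\bc}{\bm{c}}
\newcommand{\br}{\bm{r}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bZ}{\bm{Z}}
\newcommand{\one}{\bm{1}}
\newcommand{\zero}{\bm{0}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\sech}{sech}

\begin{document}

\title{Network Slicing: A Reserve Clock Auction and Worst-Case Optimal $\epsilon$-Competitive Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a network slicing market, $K$ Network Providers (NPs) sell capacity to $M$ Service Providers (SPs), who serve $N$ users with non-concave utilities. Promponas and Tassiulas gave a continuous-time clock auction for sigmoid utilities. It reaches an $\epsilon$-competitive equilibrium whose $\epsilon$ can be arbitrarily close to $K$, however large $M$ is. We prove that a $K/M$-competitive equilibrium exists for all upper semicontinuous user utilities with values in $[0,1]$, and that $K/M$ is the exact worst case, even for sigmoids. If price-taking SPs report their true demands, a discrete-time clock auction followed by a short settlement clears the market exactly with $\epsilon=K/M+\eta$ after $O(K\log((N+K)/\eta))$ rounds. For sigmoid utilities with nonconcavity at most $\rho$, the best worst-case $\epsilon$ is of order $K\min\{\rho,\rho^{1/3}/M\}$, where the earlier bound was $K\rho$. The auction withholds at each NP a reserve whose market value, rather than its quantity, is fixed.
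\end{abstract}

\begin{IEEEkeywords}
Network Slicing, Clock Auctions, Competitive Equilibrium, Non-concave Utilities
\end{IEEEkeywords}

\section{Introduction}
Network slicing lets several virtual networks share one infrastructure. Network Providers (NPs) own the capacity, and Service Providers (SPs) lease it for their users. It is natural to coordinate these actors through one unit price per NP. However, a user with inelastic traffic gains almost nothing until its prerequisite rate is met. Demand therefore jumps as prices move, and there may be no prices at which it equals supply.

One then asks for an $\epsilon$-competitive equilibrium, in which all capacity is sold and every SP is within $\epsilon$ of its best profit at the announced prices. This paper determines how small $\epsilon$ can be made in the worst case, and gives an auction that comes arbitrarily close to this value.

\subsection{Related Work}

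\textbf{Markets for Network Slicing:}
Our starting point is the work of Promponas and Tassiulas \cite{PT}. Their SPs bid according to a regularized concave surrogate of a sum of sigmoids, and prices follow a continuous-time tatonnement. Their Theorems 1 and 2 give convergence to an $\epsilon$-competitive equilibrium. Up to regularization terms, the $\epsilon$ of an SP is the sum of the $K$ largest nonconcavities among its users, where $K$ is the number of NPs. This bound approaches $K$ for inelastic traffic. It does not improve with the number $M$ of SPs, although their model takes $M\gg K$. Other slicing markets, such as \cite{Datar}, use concave $\alpha$-fair utilities.

\textbf{Duality Gaps:}
The bound in \cite{PT} comes from an estimate of Udell and Boyd \cite{UB}, in the tradition of the Shapley--Folkman lemma \cite{Starr}. Bi and Tang \cite{BT} refine this estimate, and Dubois-Taine and d'Aspremont \cite{DA} attain such bounds by averaging best responses and trimming the average. These results control the total loss, which may fall on a single SP. Dey and Xu \cite{DX} show that the gap vanishes asymptotically when enough summands satisfy a local smoothness condition. We assume no smoothness, and our bounds hold for every finite market, including those whose total gap is close to $K$.

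\textbf{Approximate Equilibria:}
Two works are closest to ours in their ideas. Anderson \cite{Anderson} measures the excess demand of an exchange economy by its market value. For bounded endowments he obtains bundles that approach the traders' demands in norm, at a rate inverse to the number of traders. Closeness in norm does not bound the loss of a steep or discontinuous utility. Milgrom and Watt \cite{MW} withhold a reserve so that every participant can receive a demanded bundle. The reserve of their simple markup mechanism is a fixed quantity of each good, determined by the nonconvexity of the demand sets, and it can make the allocation problem infeasible \cite{Ahunbay}. We combine the two ideas by fixing the market value of the reserve. For indivisible goods, Nguyen and Vohra \cite{NV} bound excess demand good by good. We allow no excess demand.

\textbf{Tools:}
A fixed outside bid on each good is a known device in strategic market games \cite{DS}. Our rounding lemma is a form of iterated rounding \cite{BF,Karp}. Tatonnement is analyzed as mirror descent in \cite{CCD}, and cutting planes are used with aggregate demand queries in \cite{PLW}. Our stopping test is in the spirit of the accuracy certificates of \cite{NOR}.

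\subsection{Contributions}
We keep the equilibrium notion of \cite{PT} and allow any upper semicontinuous user utilities with values in $[0,1]$.

First, we show that there are prices at which every user can be given an exactly demanded bundle, while the unsold capacity is worth at most $K$ (Theorem \ref{th:exist}). Unlike the loss of a half-served user, unsold capacity can be divided among the SPs. This gives $\epsilon=K/M$, which tends to zero in the regime $M\gg K$.

Second, we give a discrete-time auction that reaches $K/M+\eta$, for any $\eta\in(0,1]$, from the true demands of price-taking SPs (Theorem \ref{th:main}). With $N$ users, it needs $O(K\log((N+K)/\eta))$ rounds if prices are set centrally, and polynomially many rounds if each NP updates its own price. A final settlement uses $O(K)$ further bundles from each SP. For sigmoids we also obtain a finer bound in terms of the nonconcavities.

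Third, we prove that $K/M$ is the exact worst case for all $K$ and $M$, and that the finer bound is tight within a factor of $4$ (Theorem \ref{th:lower}). We also give markets in which the auction of \cite{PT} leaves every SP with a loss arbitrarily close to $K$. The factor $M$ therefore cannot be gained by a better analysis of that auction.

\section{Market Model \& Incentives}
This section describes the actors and collects the facts about demand that the auction uses.

\subsection{Market Model}
\subsubsection{Network Providers}
NP $k\in\{1,\dots,K\}$ has capacity $C_k>0$ and charges $c_k\ge0$ per unit. We write $\bm{C}$ and $\bc$ for the corresponding vectors. Inequalities between vectors are componentwise.

\subsubsection{Service Providers \& Users}
SP $m\in\{1,\dots,M\}$ serves a set $\mathcal{U}_m$ of users. These sets are disjoint and contain $N\ge1$ users in total. User $i$ obtains utility $u_i(\br_i)$ from a bundle $\br_i\in\mathbb{R}^K_+$. The following assumption holds throughout.

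\begin{assumption}\label{as}
Each $u_i$ is upper semicontinuous and takes values in $[0,1]$.
\end{assumption}

This covers hard thresholds, layered video, users who can attach to only one NP, and users who need several NPs at once. The model of \cite{PT} is the special case
\[
u_i(\br)=\sigma_i(\bm{\beta}_i^T\br),\qquad \sigma_i(z)=\frac{1}{1+e^{-t_i(z-q_i)}},
\]
with connectivity $\bm{\beta}_i\in(0,1]^K$, prerequisite $q_i\ge0$ and tightness $t_i\ge0$. We call it a \emph{sigmoid market}.

\subsection{Intra-Slice Resource Allocation}
Given $\bc$, SP $m$ chooses a purchase $\bx_m$ and a division of it:
\begin{equation*}
\begin{aligned}
\textbf{(P):}\quad \max\quad & \Psi_m:=\sum_{i\in\mathcal{U}_m}u_i(\br_i)-\bc^T\bx_m\\
\textrm{s.t.}\quad & \br_i\succeq\zero,\quad \sum_{i\in\mathcal{U}_m}\br_i\preceq\bx_m .
\end{aligned}
\end{equation*}
Let $\psi_i(\bc):=\sup_{\br\succeq\zero}\{u_i(\br)-\bc^T\br\}\in[0,1]$, and let $\mathcal{D}_i(\bc)$ be the set of maximizers. Problem \textbf{P} separates across users, so its value is $\psi_m^*=\sum_{i\in\mathcal{U}_m}\psi_i(\bc)$. The \emph{loss} of a bundle at prices $\bc$ is $L_i(\br):=\psi_i(\bc)-u_i(\br)+\bc^T\br$. The \emph{regret} of SP $m$ at a feasible point of \textbf{P} is
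\begin{equation}\label{eq:regret}
R_m:=\psi_m^*-\Psi_m=\sum_{i\in\mathcal{U}_m}L_i(\br_i)+\bc^T\Big(\bx_m-\sum_{i\in\mathcal{U}_m}\br_i\Big).
\end{equation}

\subsubsection{Demand}
For positive price vectors, let $d(\bc,\bc'):=\max_k|\log(c_k/c_k')|$.

\begin{lemma}\label{lem:demand}
Let $\bc,\bc'\succ\zero$. The set $\mathcal{D}_i(\bc)$ is nonempty and compact. For $\br\in\mathcal{D}_i(\bc)$ and $\br'\in\mathcal{D}_i(\bc')$:
\begin{enumerate}[i.]
\item $\bc^T\br\le1$ and $(\br-\br')^T(\bc'-\bc)\ge0$.
\item If $d(\bc,\bc')\le\delta\le1$, then $\bc^T\br'\le1+2\delta$, and $L_i(\br')\le4\delta$ at prices $\bc$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
A bundle that costs more than $1$ is worse than $\zero$. We thus maximize an upper semicontinuous function over the compact set $\{\br\succeq\zero:\bc^T\br\le1\}$. Optimality of $\br'$ gives $u_i(\br)-u_i(\br')\le\bc'^T(\br-\br')$, and hence
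\[
0\le L_i(\br')\le(\bc'-\bc)^T(\br-\br').
\]
If $d(\bc,\bc')\le\delta$, the right side is at most $(e^\delta-1)(\bc^T\br+\bc'^T\br')\le4\delta$, and $\bc^T\br'\le e^\delta\le1+2\delta$.
\end{IEEEproof}

\subsubsection{Sigmoid Users}
Suppose $t_iq_i>0$. The concave envelope $\hat\sigma_i$ of $\sigma_i$ on $\mathbb{R}_+$ is the chord from $0$ to a tangency point $w_i>q_i$, and equals $\sigma_i$ after that point \cite{PT}. Define the \emph{nonconcavity} and the \emph{jump} of user $i$ as
\[
\rho_i:=\max_{z\ge0}\{\hat\sigma_i(z)-\sigma_i(z)\},\qquad h_i:=\sigma_i(w_i)-\sigma_i(0).
\]
Both are smaller than $1$. If $t_iq_i=0$, then $\sigma_i$ is concave on $\mathbb{R}_+$, and we set $w_i=\rho_i=h_i=0$. The next lemma relates the two quantities. We drop the index $i$.

\begin{lemma}\label{lem:shape}
Let $tq>0$, $\pi:=h/w$ and $a:=2q-w$. The gap $G:=\hat\sigma-\sigma$ is positive on $(0,w)$ and concave on $[0,a]$, and $G(a)=\rho$. Moreover,
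\[
\pi a\ge\max\{\rho,h/3\},\qquad \rho^{1/3}\le h\le1.72\,\rho^{1/3}.
\]
As $tq$ ranges over $(0,\infty)$, $\rho$ takes every value in $(0,1)$.
\end{lemma}
\begin{IEEEproof}
Write $\sigma(z)=\frac12+\frac12\tanh(t(z-q)/2)$, $A=tq/2$ and $Y=t(w-q)/2$. The tangency condition $\sigma'(w)=\pi$ reads
\begin{equation}\label{eq:tangent}
\tanh Y+\tanh A=(A+Y)\sech^2Y .
\end{equation}
Equivalently,
\[
\frac{\sinh(A+Y)\cosh Y}{(A+Y)\cosh A}=1 .
\]
This ratio is strictly increasing in $Y\ge0$ and is below $1$ at $Y=0$. At $Y=A/2$ it equals $(2\sinh A+\tanh A)/(3A)$. That is at least $1$, because the numerator has derivative $2\cosh A+\sech^2A\ge3$ by the AM--GM inequality. Hence $0<Y\le A/2$, so $w\le3q/2$ and $a\ge w/3$. The root $Y$ is continuous in $A$. It tends to infinity with $A$, since for fixed $Y$ the ratio tends to $0$. Thus $Y$ takes every positive value.

The derivative $\sigma'$ is symmetric about $q$ and increasing to the left of $q$. So $G'=\pi-\sigma'$ is positive and decreasing on $[0,a)$, and negative on $(a,w)$. As $G(0)=G(w)=0$, the claims about $G$ follow. Also $\rho=\pi a+\sigma(0)-\sigma(a)\le\pi a$.

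Let $s=\tanh Y$ and $v=\tanh A\ge s$. By \eqref{eq:tangent}, $1/(1-s^2)$ is the mean of $1/(1-x^2)$ over $[-v,s]$. By Jensen's inequality, $s^2$ is at least the mean of $x^2$, which is $(s^2-sv+v^2)/3$. This gives $(2s-v)(s+v)\ge0$, so $h=(s+v)/2\in[s,3s/2]$. Finally,
\[
\rho=G(a)-G(w)=s-(1-s^2)Y=\sum_{n\ge1}\frac{2s^{2n+1}}{4n^2-1}.
\]
The coefficients sum to $1$. Hence $\frac23s^3\le\rho\le s^3$, and $\rho$ covers $(0,1)$ as $s$ does. The bounds on $h$ follow because $(3/2)^{4/3}<1.72$.
\end{IEEEproof}

The following lemma shows that an average of nearly optimal bundles can either be kept, at a loss of about $\rho_i$, or be given up, which frees capacity worth at most about $h_i$.

\begin{lemma}\label{lem:average}
Let $i$ be a sigmoid user and fix $\bc\succ\zero$. Let $\bar\br$ be a convex combination of bundles, each of which is demanded at some positive prices and has loss at most $\xi$ at $\bc$. Put $\bar z=\bm{\beta}_i^T\bar\br$.
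\begin{enumerate}[i.]
\item If $\bar z\ge w_i$, then $L_i(\bar\br)\le\xi$.
\item If $\bar z<w_i$, then $L_i(\bar\br)\le\rho_i+\xi$, $L_i(\zero)\le\xi$ and $\bc^T\bar\br\le h_i+\xi$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Concavity gives $\hat\sigma_i(\bar z)-\bc^T\bar\br\ge\psi_i(\bc)-\xi$, which yields both bounds on $L_i(\bar\br)$. Let $\bar z<w_i$. The cost bound follows from $\psi_i(\bc)\ge\sigma_i(0)$ and $\hat\sigma_i(\bar z)\le\sigma_i(0)+h_i$.

Some bundle $\br$ in the combination has $z=\bm{\beta}_i^T\br<w_i$. If $z>0$, then $\br$ is a mixture of $\zero$ and $(w_i/z)\br$. Since $G(z)>0$, at any prices one of these two bundles is strictly better than $\br$. This is impossible, so $\br=\zero$ and $L_i(\zero)\le\xi$.
\end{IEEEproof}

\subsubsection{Rounding}
A \emph{lottery} for user $i$ puts probabilities $y_{ij}$ on finitely many vectors $\bm{v}_{ij}\in\mathbb{R}_+^K$. The user is \emph{undecided} if more than one $y_{ij}$ is positive. The \emph{mean load} is $\bar{\bm\ell}:=\sum_{i,j}y_{ij}\bm{v}_{ij}$. Part i below is the Shapley--Folkman lemma, and parts ii and iii use the method of \cite{BF,Karp}. We include the proof because the constants matter.

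\begin{lemma}\label{lem:round}
Suppose $\one^T\bm{v}_{ij}\le H$ for all $i,j$.
\begin{enumerate}[i.]
\item The probabilities can be changed, keeping $\bar{\bm\ell}$ and enlarging no support, so that at most $K$ users are undecided and these have at most $2K$ positive probabilities in total.
\item One vector can be chosen from each support so that the sum $\bm\ell$ satisfies $\bm\ell\preceq\bar{\bm\ell}+H\one$ and $\one^T\bm\ell\ge\one^T\bar{\bm\ell}$.
\item There is also a choice with $\|\bm\ell-\bar{\bm\ell}\|_\infty\le2H$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Keep a set $\mathcal{A}$ of active coordinates, initially all $K$. Consider the polytope of lotteries whose supports lie in the current supports and whose load is $\bar\ell_k$ for every $k\in\mathcal{A}$. Move to a vertex $y$ that maximizes the total load over all $K$ coordinates.

Let $F$ be the set of pairs with $0<y_{ij}<1$, and let $n$ be the number of undecided users. The polytope has one equation per user and $|\mathcal{A}|$ further equations, and a vertex has no more positive entries than there are equations. Hence $|F|-n\le|\mathcal{A}|$. Since $|F|\ge2n$, also $n\le|\mathcal{A}|$. The first vertex proves part i.

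For the other parts, define
\[
\Delta_k^+=\sum_{(i,j)\in F}v_{ijk}(1-y_{ij}),\qquad \Delta_k^-=\sum_{(i,j)\in F}v_{ijk}\,y_{ij}.
\]
Then $\sum_k\Delta_k^+\le H(|F|-n)\le H|\mathcal{A}|$ and $\sum_k\Delta_k^-\le Hn\le H|\mathcal{A}|$. If $\mathcal{A}\neq\emptyset$, some active $k$ therefore has $\Delta_k^+\le H$, and some active $k$ has $\Delta_k^++\Delta_k^-\le2H$. Deactivate a coordinate of the first kind for part ii, or of the second kind for part iii, and repeat.

Only entries in $F$ can change afterwards, so the final load of that coordinate lies in $[\bar\ell_k-\Delta_k^-,\bar\ell_k+\Delta_k^+]$. The current point is always feasible for the next step, so the total load never decreases. When $\mathcal{A}=\emptyset$, the vertex has $n=0$.
\end{IEEEproof}

\section{A Clock Auction with a Reserve}
This section replaces the auction in step S2 of the market cycle of \cite{PT}. Within the section we measure each resource in units of its capacity, so that $\bm{C}=\one$. This changes no regret and no market value. It rescales the connectivities, of which only positivity has been used.

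\subsection{Auction Goal}
We state the equilibrium notion of \cite{PT} in terms of regrets.

\begin{definition}[$\epsilon$-Competitive equilibrium]
An \emph{outcome} consists of prices $\bc\succeq\zero$ and a feasible point of \textbf{P} for each SP, with $\sum_m\bx_m=\bm{C}$. It is an \emph{$\epsilon$-competitive equilibrium} if $R_m\le\epsilon$ for every $m$.
\end{definition}

A demanded bundle may be arbitrarily large in quantity, but by Lemma \ref{lem:demand} it is worth at most $1$. We therefore round in units of money. To leave room for the rounding, NP $k$ withholds a \emph{reserve} of market value $b>0$, that is, $b/c_k$ units. An \emph{excess demand} at $\bc\succ\zero$ is any vector $\bZ$ with
\begin{equation}\label{eq:excess}
Z_k=x_k+\frac{b}{c_k}-1,\qquad \bx\in\sum_i\conv\mathcal{D}_i(\bc).
\end{equation}
Let $\mathcal{S}:=\{\bc\succeq b\one:\one^T(\bc-b\one)\le N\}$. The reserve also makes the clearing prices unique.

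\begin{lemma}\label{lem:reserve}
There is exactly one $\bc^\dagger\succ\zero$ at which $\zero$ is an excess demand, and $\bc^\dagger\in\mathcal{S}$. Every excess demand $\bZ$ at any $\bc\succ\zero$ satisfies
\begin{equation}\label{eq:mono}
\bZ^T(\bc^\dagger-\bc)\ge b\sum_k\frac{(c_k-c_k^\dagger)^2}{c_kc_k^\dagger}\ge b\,d(\bc,\bc^\dagger)^2 .
\end{equation}
\end{lemma}
\begin{IEEEproof}
The function
\[
\Phi(\bc)=\one^T\bc+\sum_i\psi_i(\bc)-b\sum_k\log c_k
\]
is finite and convex on the open positive orthant. It tends to infinity at the boundary and at infinity, so it has a minimizer $\bc^\dagger$.

For a maximum of finite convex functions over a compact index set, upper semicontinuous in the index, the subdifferential is the convex hull of the active subdifferentials \cite[Th.~VI.4.4.2]{HUL}. Near $\bc^\dagger$, $\psi_i$ is such a maximum over $\{\br\succeq\zero:\br^T\bc^\dagger\le2\}$. Hence $\partial\psi_i(\bc^\dagger)=-\conv\mathcal{D}_i(\bc^\dagger)$, and $\zero\in\partial\Phi(\bc^\dagger)$ says that $\zero$ is an excess demand. If $\bx^\dagger$ is the corresponding demand, then $c_k^\dagger=b+c_k^\dagger x_k^\dagger$. Lemma \ref{lem:demand} gives $\bc^\dagger\in\mathcal{S}$.

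By Lemma \ref{lem:demand} and linearity, $(\bx-\bx^\dagger)^T(\bc^\dagger-\bc)\ge0$. Since $Z_k=x_k-x_k^\dagger+b/c_k-b/c_k^\dagger$, the first inequality in \eqref{eq:mono} follows. The second follows from $2\cosh y-2\ge y^2$ with $y=\log(c_k/c_k^\dagger)$. Taking $\bZ=\zero$ gives uniqueness.
\end{IEEEproof}

We can now identify the goal of the auction.

\begin{theorem}\label{th:exist}
Under Assumption \ref{as}, there are prices $\bc\succ\zero$ and bundles $\br_i\in\mathcal{D}_i(\bc)$ whose residual $\bm{e}:=\bm{C}-\sum_i\br_i$ satisfies
\[
\bm{e}\succeq\zero\quad\text{and}\quad \bc^T\bm{e}\le K .
\]
For any shares $\theta_m\ge0$ with sum $1$, there is an outcome at these prices with $R_m\le\theta_mK$ for all $m$. In particular, a $K/M$-competitive equilibrium exists.
\end{theorem}
\begin{IEEEproof}
Take $b=1$ and $\bc=\bc^\dagger$. Lemma \ref{lem:reserve} gives each user a lottery over $\mathcal{D}_i(\bc)$, with total mean demand $1-1/c_k$ at NP $k$. Represent a bundle $\br$ by its \emph{payment vector} $(c_kr_k)_k$. The mean load is then $\bc-\one$, and we may take $H=1$. Lemma \ref{lem:round}.ii selects demanded bundles with $\bm\ell\preceq\bc$ and $\one^T\bm\ell\ge\one^T\bc-K$. Since $c_ke_k=c_k-\ell_k$, the first claim follows. Now set $\bx_m=\sum_{i\in\mathcal{U}_m}\br_i+\theta_m\bm{e}$ and use \eqref{eq:regret}.
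\end{IEEEproof}

\begin{remark}
Exact clearing makes each SP pay for its share of the residual. With equal shares, an SP may end up to $K/M$ below what it earns by buying nothing. Other shares avoid this in profitable markets. Let $\Pi_m=\psi_m^*-\sum_{i\in\mathcal{U}_m}u_i(\zero)$ and $\Pi=\sum_m\Pi_m$. If $\Pi\ge K$, the shares $\theta_m=\Pi_m/\Pi$ leave every SP at least a fraction $1-K/\Pi$ of its gain $\Pi_m$.
\end{remark}

\begin{remark}
The NPs may instead keep the residual. With $b=2$ and Lemma \ref{lem:round}.iii, the same proof gives $0\le c_ke_k\le4$ for every $k$. Every SP then has zero regret, and each NP forgoes revenue of at most $4$, whatever $K$, $M$ and $N$ are.
\end{remark}

\subsection{Auction Description}
Fix a tolerance $\eta\in(0,1]$, and set
\[
\delta=\frac{\eta}{6(N+K)},\qquad \nu=\frac{\delta}{16},\qquad B=1+\frac Nb .
\]
The reserve $b\in[\delta,2]$ is specified with the settlement below. As in \cite{PT}, the SPs are price-takers. Round $t=0,1,\dots$ runs as follows.
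\begin{enumerate}[i.]
\item The auctioneer announces prices $\bc^t\succ\zero$.
\item Each SP solves \textbf{P}, breaking ties arbitrarily. It records the bundles $\br_i^t\in\mathcal{D}_i(\bc^t)$ and reports only their sum. Let $\bx^t$ be the total demand, and let $\bZ^t$ be given by \eqref{eq:excess}.
\item The clock stops if there are an announced price vector $\bc$ and probabilities $\alpha_\tau$ on the rounds $\tau\le t$ with $d(\bc^\tau,\bc)\le\delta$, such that $\bar\bx=\sum_\tau\alpha_\tau\bx^\tau$ satisfies
\begin{equation}\label{eq:stop}
|c_k(1-\bar x_k)-b|\le\delta\quad\text{for all }k.
\end{equation}
For each candidate $\bc$ this is a linear feasibility problem in the reports. The vector $\bc$ gives the closing prices.
\item Otherwise the prices are updated.
\end{enumerate}

We consider two update rules.

\textbf{Local rule:} Start from any $\bc^0\succ\zero$. NP $k$ sets $c_k^{t+1}=c_k^t(1+\kappa_tZ_k^t)$, where $\kappa_0=1$ and $\kappa_t=\kappa:=\nu^2/(12B^4)$ for $t\ge1$.

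\textbf{Central rule:} Start from $Q^0=[b/2,N+3]^K$. Announce the centroid $\bc^t$ of $Q^t$, and set $Q^{t+1}=\{\bc\in Q^t:(\bc-\bc^t)^T\bZ^t\ge0\}$.

When the clock stops, user $i$ holds the lottery that gives $\br_i^\tau$ with probability $\alpha_\tau$. Each SP applies Lemma \ref{lem:round}.i to its own users. It sends the auctioneer the sum of the decided bundles and the lotteries of the undecided users, which is at most $2K+1$ bundles. No utility function is sent. One of two settlements follows.

\textbf{General settlement} ($b=1+3\delta$): The auctioneer applies Lemma \ref{lem:round}.ii to the payment vectors of the undecided users at the closing prices.

\textbf{Sigmoid settlement} ($b=\delta$): The auctioneer applies Lemma \ref{lem:round}.i again, which leaves at most $K$ undecided users in the whole market. Such a user, with mean bundle $\bar\br_i$, is \emph{released} by its SP if $\bm{\beta}_i^T\bar\br_i<w_i$ and $h_i/M<\rho_i$. A released user gets $\zero$, and the other undecided users get $\bar\br_i$.

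In both cases, each SP buys the final bundles $\br_i$ of its users together with $\bm{e}/M$, where $\bm{e}=\one-\sum_i\br_i$.

\subsection{Auction Convergence}
In a sigmoid market, let
\[
\gamma_i:=\min\{\rho_i,h_i/M\},
\]
and let $\Gamma$ be the sum of the $K$ largest $\gamma_i$ (of all of them if $N<K$). Note that $\Gamma\le K/M$. The following theorem is our main result.

\begin{theorem}\label{th:main}
Let Assumption \ref{as} hold and let the SPs report solutions of \textbf{P}. The clock stops after $O(K\log((N+K)/\eta))$ rounds under the central rule. Under the local rule it stops after $O(B^5\delta^{-2}\log(B/\delta))$ rounds, which is polynomial in $N$, $K$ and $1/\eta$. With either rule:
\begin{enumerate}[i.]
\item The general settlement gives a $(K/M+\eta)$-competitive equilibrium.
\item In a sigmoid market, the sigmoid settlement gives a $(\Gamma+\eta)$-competitive equilibrium.
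\end{enumerate}
In both cases $\sum_mR_m\le K+\eta$.
\end{theorem}

We prepare the proof with three lemmas. Call round $t$ \emph{near} if $d(\bc^t,\bc^\dagger)\le\nu$, and put $\zeta:=\delta/(8N)=2\nu/N$.

\begin{lemma}\label{lem:stop}
If a convex combination $\bar\bZ=\sum_t\alpha_t\bZ^t$ over near rounds has $\|\bar\bZ\|_\infty\le\zeta$, then the stopping test is met.
\end{lemma}
\begin{IEEEproof}
Let $\bc$ be the prices of any near round. Then $d(\bc,\bc^t)\le\delta/8$ for every near $t$, and $c_k\le e^\nu(N+2)\le4N$. By \eqref{eq:excess},
\[
c_k(1-\bar x_k)-b=b\sum_t\alpha_t\Big(\frac{c_k}{c_k^t}-1\Big)-c_k\bar Z_k .
\]
In absolute value, the first term is at most $2(e^{\delta/8}-1)\le\delta/2$ and the second is at most $4N\zeta=\delta/2$.
\end{IEEEproof}

\begin{lemma}\label{lem:central}
The central rule stops after $O(K\log(1/\delta))$ rounds.
\end{lemma}
\begin{IEEEproof}
Suppose that the test fails in rounds $0,\dots,T-1$. Each $\bZ^t$ is nonzero, since otherwise round $t$ alone would satisfy \eqref{eq:stop}. By Gr\"unbaum's theorem \cite{Grunbaum}, each side of a hyperplane through the centroid of a convex body contains at least a fraction $1/e$ of its volume. Hence
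\begin{equation}\label{eq:volume}
\operatorname{vol}Q^T\le(1-1/e)^T(N+3)^K .
\end{equation}

We show that $Q^T$ contains a small cube. All announced prices are at least $b/2$, so Lemma \ref{lem:demand} gives $\|\bZ^t\|_1\le\Lambda:=2N/b+K$. By Lemma \ref{lem:stop} and the minimax theorem, there is $\bm{v}$ with $\|\bm{v}\|_1\le1$ and $\bm{v}^T\bZ^t\ge\zeta$ for every near $t<T$. If no round is near, take $\bm{v}=\zero$. Let $s=b\nu^2/(2\Lambda)$, and consider any
\[
\bc=\bc^\dagger+s\bm{v}+\bm{p},\qquad \|\bm{p}\|_\infty\le s\zeta/\Lambda .
\]
Since $\|\bc-\bc^\dagger\|_\infty\le2s\le b/2$ and $\bc^\dagger\in\mathcal{S}$, we have $\bc\in Q^0$. By \eqref{eq:mono}, $(\bc-\bc^t)^T\bZ^t$ is at least $s\zeta-s\zeta=0$ in a near round, and at least $b\nu^2-s\Lambda-s\zeta\ge0$ in any other round. So $\bc\in Q^T$.

Therefore $\operatorname{vol}Q^T\ge(b\nu^2\zeta/\Lambda^2)^K$. Each of $N$, $\Lambda$, $1/b$, $1/\nu$ and $1/\zeta$ is bounded by a fixed polynomial in $1/\delta$. Comparison with \eqref{eq:volume} proves the claim.
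\end{IEEEproof}

\begin{lemma}\label{lem:local}
From any $\bc^0\succ\zero$, the local rule stops after $O(B^5\delta^{-2}\log(B/\delta))$ rounds.
\end{lemma}
\begin{IEEEproof}
Let the updates continue indefinitely. We bound the round by which the test is met. The update can be written as
\[
c_k^{t+1}=(1-\kappa_t)c_k^t+\kappa_t(b+c_k^tx_k^t),
\]
and $(b+c_k^tx_k^t)_k\in\mathcal{S}$ by Lemma \ref{lem:demand}. Thus $\bc^t\in\mathcal{S}$ for $t\ge1$, and $(c_k^tZ_k^t)_k$ is a difference of two points of $\mathcal{S}$. Such a difference has entries of size at most $N$ and squared norm at most $2N^2$. For $t\ge1$ we obtain
\[
|Z_k^t|\le B,\qquad \|\bZ^t\|_2^2\le2B^2 .
\]
Also $b\le c_k^\dagger\le bB$. Consider the Lyapunov function
\[
\mathcal{V}(\bc)=\sum_k\Big(c_k-c_k^\dagger-c_k^\dagger\log\frac{c_k}{c_k^\dagger}\Big)\le\sum_k\frac{(c_k-c_k^\dagger)^2}{c_k},
\]
where the inequality uses $\log x\le x-1$. It follows that $\mathcal{V}(\bc^1)\le2bB^2$ and, by \eqref{eq:mono}, that $(\bc^\dagger-\bc^t)^T\bZ^t\ge\mathcal{V}(\bc^t)/B$. For $|x|\le1/2$,
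\begin{equation}\label{eq:log}
0\le x-\log(1+x)\le x^2 .
\end{equation}
Applying this with $x=\kappa Z_k^t$ gives, for $t\ge1$,
\begin{align*}
\mathcal{V}(\bc^{t+1})&\le\mathcal{V}(\bc^t)-\kappa(\bc^\dagger-\bc^t)^T\bZ^t+\kappa^2\sum_kc_k^\dagger(Z_k^t)^2\\
&\le(1-\kappa/B)\mathcal{V}(\bc^t)+2\kappa^2bB^3 .
\end{align*}
Hence $\mathcal{V}(\bc^t)\le2bB^2e^{-\kappa(t-1)/B}+2\kappa bB^4$. This is at most $b\nu^2/3$ once
\[
t\ge T_0:=1+\lceil(B/\kappa)\log(12B^2/\nu^2)\rceil .
\]
The $k$th term of $\mathcal{V}$ is $c_k^\dagger(e^y-1-y)\ge0$ with $y=\log(c_k/c_k^\dagger)$, and it exceeds $b\nu^2/3$ if $|y|>\nu$. So every round from $T_0$ on is near.

Let $\bar\bZ$ be the mean of $\bZ^t$ over the $T_1=\lceil2N/\kappa\rceil$ rounds that start at $T_0$. The sum of $\log(1+\kappa Z_k^t)$ over these rounds telescopes to a number in $[-2\nu,2\nu]$. By \eqref{eq:log} and $B\ge\max\{1,N/2\}$,
\[
|\bar Z_k|\le\frac{2\nu}{\kappa T_1}+\kappa B^2\le\frac{\nu}{N}+\frac{\nu}{N}=\zeta .
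\]
By Lemma \ref{lem:stop}, the clock stops within $T_0+T_1$ rounds.
\end{IEEEproof}

It remains to analyze the settlements.

\begin{IEEEproof}[Proof of Theorem \ref{th:main}]
The round bounds are Lemmas \ref{lem:central} and \ref{lem:local}. By Lemma \ref{lem:demand}, at the closing prices every bundle in the lotteries costs at most $H=1+2\delta$ and has loss at most $4\delta$. The applications of Lemma \ref{lem:round}.i preserve these properties and the total mean $\bar\bx$.

\emph{General settlement.} With $b=1+3\delta$, condition \eqref{eq:stop} gives
\[
c_k-1-4\delta\le c_k\bar x_k\le c_k-H .
\]
Rounding raises the payment to each NP by at most $H$ and does not lower the total payment. Hence $\bm{e}\succeq\zero$ and $\bc^T\bm{e}\le K(1+4\delta)$. By \eqref{eq:regret},
\[
R_m\le4\delta|\mathcal{U}_m|+K(1+4\delta)/M .
\]
Since $4\delta(N+K)\le\eta$, this proves part i and the bound on $\sum_mR_m$.

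\emph{Sigmoid settlement.} With $b=\delta$, condition \eqref{eq:stop} gives $0\le c_k(1-\bar x_k)\le2\delta$. So the mean bundles fit within the capacities, and they still do after releases. Let $E$ be the set of released users and $E'$ the set of the other undecided users, so that $|E|+|E'|\le K$.

Apply Lemma \ref{lem:average} with $\xi=4\delta$. A user in $E'$ has $\bm{\beta}_i^T\bar\br_i\ge w_i$ or $\rho_i=\gamma_i$, so its loss is at most $\gamma_i+4\delta$. A user in $E$ has loss at most $4\delta$ and frees capacity worth at most $h_i+4\delta$. Thus $\bc^T\bm{e}\le6\delta K+\sum_{i\in E}h_i$, and
\begin{equation}\label{eq:sig}
R_m\le4\delta|\mathcal{U}_m|+\frac{6\delta K}{M}+\sum_{i\in E'\cap\,\mathcal{U}_m}\gamma_i+\sum_{i\in E}\frac{h_i}{M}.
\end{equation}
On $E$ we have $h_i/M=\gamma_i$, so $R_m\le\Gamma+\eta$. Summing \eqref{eq:sig} over $m$ and using $\gamma_i,h_i\le1$ gives $\sum_mR_m\le K+\eta$.
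\end{IEEEproof}

\begin{remark}
If the sigmoid settlement is run without releases, the same proof bounds $R_m$ by $\eta$ plus the sum of the $K$ largest $\rho_i$ in $\mathcal{U}_m$. The guarantee of \cite{PT} thus remains available as well, in discrete time and from true demands. These demands are easy to compute. A sigmoid user buys from an NP that minimizes $c_k/\beta_{ik}$, and compares $z=0$ with the larger root, if any, of $\sigma_i'(z)=c_k/\beta_{ik}$.
\end{remark}

\section{Centralized Solution}
We return to arbitrary capacities $\bm{C}$. A planner who knows all utilities would solve
\[
\textbf{(SWM):}\quad W^*:=\max\Big\{\sum_iu_i(\br_i):\br_i\succeq\zero,\ \sum_i\br_i\preceq\bm{C}\Big\}.
\]
The total regret bounds the distance to this benchmark. This is weak duality, or the bound-form first welfare theorem of \cite{MW}.

\begin{corollary}\label{cor:welfare}
The outcomes of Theorem \ref{th:main} have welfare $\sum_iu_i(\br_i)\ge W^*-K-\eta$.
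\end{corollary}
\begin{IEEEproof}
The definition of $\psi_i$ gives $W^*\le\sum_i\psi_i(\bc)+\bc^T\bm{C}$. Since $\sum_m\bx_m=\bm{C}$, the right side equals $\sum_iu_i(\br_i)+\sum_mR_m$.
\end{IEEEproof}

\section{Lower Bounds \& Examples}
\subsection{Optimality of the Guarantees}
The next theorem applies to all outcomes, regardless of how they are computed.

\begin{theorem}\label{th:lower}
Fix $K,M\ge1$, $\xi>0$, and sigmoids $\sigma_1,\dots,\sigma_K$ with $t_kq_k>0$. There is a sigmoid market with $K$ NPs and $M$ SPs, whose non-concave users have exactly these sigmoids, in which every $\epsilon$-competitive equilibrium satisfies
\[
\epsilon\ge\max\Big\{\frac1M\sum_{k=1}^K\rho_k,\ \frac{\Gamma}{4}\Big\}-\xi .
\]
\end{theorem}
\begin{IEEEproof}
Use the notation of Lemma \ref{lem:shape} and set $C_k=a_k$. For each $k$, SP $1$ has a user with sigmoid $\sigma_k$ and connectivity $1$ to NP $k$. Every SP may have any fixed number of further users with $q_i=0$. All remaining connectivities equal a small $\beta_0>0$. Then $\Gamma=\sum_k\min\{\rho_k,h_k/M\}$.

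Compare this market with the limit market in which $\beta_0=0$. Passing to the limit increases no $\psi_m^*$. For small $\beta_0$, it lowers the total utility of any feasible allocation by at most $\xi$, because sigmoids are Lipschitz. So an $\epsilon$-competitive equilibrium has all regrets at most $\epsilon+\xi$ in the limit market, where we now work.

Let SP $1$ receive $\bx\preceq\bm{C}$. The other SPs have constant utilities, so their regrets sum to $\sum_kc_k(a_k-x_k)$. User $k$ could buy $0$ or $w_k$ units, so its best profit is at least $\sigma_k(0)+(\pi_k-c_k)^+w_k$. Its utility is at most $\sigma_k(x_k)=\sigma_k(0)+\pi_kx_k-G_k(x_k)$. Hence
\begin{align}
R_1&\ge\sum_k\big[(\pi_k-c_k)^+w_k+(c_k-\pi_k)x_k+G_k(x_k)\big]\nonumber\\
&\ge\sum_k\big[(\pi_k-c_k)^+(a_k-x_k)+\rho_kx_k/a_k\big],\label{eq:lower}
\end{align}
where we used $w_k\ge a_k$ and the concavity of $G_k$ on $[0,a_k]$. For $\lambda\in[0,1]$ we have $(\pi_k-c_k)^++\lambda c_k\ge\lambda\pi_k$. Adding $\lambda$ times the other regrets to \eqref{eq:lower} gives
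\begin{align*}
(1+\lambda(M-1))(\epsilon+\xi)&\ge\sum_k\Big[\lambda\pi_k(a_k-x_k)+\frac{\rho_kx_k}{a_k}\Big]\\
&\ge\sum_k\min\{\rho_k,\lambda\pi_ka_k\}.
\end{align*}
Take $\lambda=1$. Since $\pi_ka_k\ge\rho_k$, we get $\epsilon+\xi\ge\sum_k\rho_k/M$, which is at least $\Gamma/4$ when $M\le4$. For $M>4$ take $\lambda=3/M$. Since $\pi_ka_k\ge h_k/3$, we get $4(\epsilon+\xi)\ge\Gamma$.
\end{IEEEproof}

For a given market, let $\epsilon^*$ be the infimum of those $\epsilon$ for which an $\epsilon$-competitive equilibrium exists.

\begin{corollary}
Fix $K$ and $M$. The supremum of $\epsilon^*$ is exactly $K/M$, both over all markets satisfying Assumption \ref{as} and over sigmoid markets. Over sigmoid markets with all nonconcavities at most $\rho\in(0,1)$,
\[
\frac14\le\frac{\sup\epsilon^*}{K\min\{\rho,\rho^{1/3}/M\}}\le1.72 .
\]
\end{corollary}
\begin{IEEEproof}
For the first claim, combine Theorem \ref{th:exist} with Theorem \ref{th:lower}, letting all $\rho_k\to1$. For the second, combine Theorem \ref{th:main}.ii with Theorem \ref{th:lower}, taking all $\rho_k=\rho$. Lemma \ref{lem:shape} provides these sigmoids and bounds their jumps.
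\end{IEEEproof}

\subsection{Comparison with the Regularized Auction}
Fix one sigmoid with nonconcavity $\rho$. Give each of the $M$ SPs a copy of the $K$ non-concave users from the last construction, all with this sigmoid, and set $C_k=Ma$. In the auction of \cite{PT}, regularization makes each SP's demand unique. With a common regularization parameter, all SPs then demand the same bundle. When the market clears, each gets $a$ units from every NP.

By \eqref{eq:lower} with $x_k=a$, every SP has regret at least $K\rho-\xi$, whatever the prices and the intra-slice allocation. This is arbitrarily close to $K$, whereas Theorem \ref{th:main} gives $K/M+\eta$.

Welfare differs as well. Since $\sigma(a)\le1-\rho$, the equal split has welfare at most $MK(1-\rho)+\xi$. Lemma \ref{lem:shape} gives $a/w\ge\pi a\ge\rho$. So for $\rho\ge1-1/M$, each NP can give $w$ units to $M-1$ users, and $W^*\ge(M-1)K\rho$. As $\rho\to1$ and $\xi\to0$, the welfare of the equal split tends to $0$, while Corollary \ref{cor:welfare} guarantees $(M-2)K-\eta$ in the limit.

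\subsection{Impact of the Reserve}
For general utilities, $K/M$ cannot always be reached at the prices of the concavified market, which minimize $\bc^T\bm{C}+\sum_i\psi_i(\bc)$. Let $K$ be even and let $C_k=2/3$. SP $1$ has $K/2$ users. User $j$ has utility $1$ if $\max\{r_{2j-1},r_{2j}\}\ge1$, and $0$ otherwise. All other users have zero utility. A pair of NPs with prices $c,c'$ contributes
\[
\tfrac23(c+c')+(1-\min\{c,c'\})^+\ge1+\tfrac16(c+c')
\]
to the minimized function, with equality at $c=c'=0$. The unique minimizer is thus $\bc=\zero$. No feasible allocation satisfies any user, so at these prices $R_1=K/2$ for every $M$. The reserve moves the prices away from this point.

\section{Concluding Remarks}
For upper semicontinuous utilities in $[0,1]$, the best worst-case $\epsilon$ in a slicing market is exactly $K/M$. For sigmoids with nonconcavity at most $\rho$, it is of order $K\min\{\rho,\rho^{1/3}/M\}$. A reserve of fixed market value makes the clearing prices unique, lets a discrete-time clock run on true demands, and leaves room for rounding.

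The results assume price-taking SPs that know their users' utilities, so strategic bidding and the learning step of \cite{PT} are not addressed. The bound for the central rule counts rounds and not the work of computing centroids. The bound for the local rule is a polynomial of high degree, and we do not know its best order.

\end{document}
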